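# Two Local Moments Determine a Density, and One Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bengio, Alain and Rifai (2012) proposed to represent a density by its mean and covariance in small balls, and supported the proposal with an approximate argument for vanishing radius. We determine what these local moments contain at a fixed radius of any size, in every dimension. The local mean and the trace of the local covariance determine every probability distribution, apart from the weights of clusters that no ball can join. The inversion is explicit, local and stable. For positive densities it gives a Markov chain with steps of any size that converges to the data distribution itself. Our main result is that the second moment cannot be dropped. For the ball, and for a broad class of bounded windows including the Epanechnikov kernel and every truncated Gaussian, an infinite-dimensional family of smooth positive densities with exponential tails shares exactly the same local mean. With such noise, a perfectly trained denoising auto-encoder does not determine the distribution it was trained on.

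## 1 Introduction

An auto-encoder is trained to return a corrupted or perturbed input to the region where the data lie. Its output describes the data near that input, whereas a generative model must describe the whole distribution. The use of auto-encoders as generative models thus depends on a passage from local to global information.

Bengio et al. (2012) made this passage the basis of a learning principle, *local moment matching*. They restrict the density to a ball of radius $\delta$ around each point and keep the mean and covariance of the restriction. These define a Markov chain, whose limit is meant to stand for the data. Their argument takes both the radius and the steps to be small, and it aims at a smoothed version of the density. They ask what happens when the steps are not small and the learner is constrained.

A more basic question comes first. *Do the local moments at one radius determine the distribution? If so, how many of them are needed?* For Gaussian windows the mean suffices, by Tweedie's formula. The mean also suffices for the ball in the limit $\delta\to0$, where it becomes the score. One might expect the same at a fixed radius. We show that the correct number there is two.

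The paper makes three contributions. First, Section 3.2 recovers an arbitrary probability measure from its local mean and total local variance. The error is of order the square root of the excess risk when these are learned imperfectly. Second, Section 3.3 obtains from this an exact sampler with large steps. Third, Section 3.4 proves the main theorem, that the local mean alone fails for every regular bounded window in every dimension. Section 4 gives an elementary example in which two distributions with the same local mean are almost mutually singular.

## 2 Local Moments and Denoising Auto-Encoders

We rescale so that $\delta=1$. A **regular window** on $\mathbb R^d$ is a function
$$
k(z)=(1-|z|^2)^s\,w(|z|^2)\,1_{|z|<1},\qquad s\ge0,\quad w\in C^\infty([0,1]),\quad w>0 .
$$
We write $k_s$ for the case $w=1$. The ball is $k_0$, and $k_1,k_2,k_3$ are the Epanechnikov, biweight and triweight kernels. The cosine kernel is regular, and so is a Gaussian truncated at any radius. Throughout,
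$$a=s+\tfrac{d-1}{2}.$$

For a function or signed measure $h$, put
$$
Z_h(y)=\int k(x-y)\,h(dx),\qquad W_h(y)=\int (x-y)\,k(x-y)\,h(dx).
$$
Let $p$ be a probability measure. Then $Z_p>0$ exactly on the open set $D_p=\{y:\operatorname{dist}(y,\operatorname{supp}p)<1\}$. For $y\in D_p$, the local distribution at $y$ is $k(x-y)p(dx)/Z_p(y)$. Its mean is $y+v_p(y)$, where $v_p=W_p/Z_p$, and we call its covariance $C_p(y)$. We use the covariance only through the scalar
$$
\sigma_p(y)=1-|v_p(y)|^2-\operatorname{tr}C_p(y),
$$
which is the local average of $1-|x-y|^2$ and is therefore positive. Subscripts are omitted when $p$ is clear.

### 2.1 Learning the Local Moments

Let $X\sim p$ and $Y=X+\epsilon$, where $\epsilon$ is independent noise with density proportional to $k$. The law of $X$ given $Y=y$ is the local distribution at $y$. The optimal denoising auto-encoder for squared loss (Vincent et al., 2008) is therefore $y\mapsto y+v(y)$, which is also the mean-shift map. One more output unit, trained to predict $1-|X-Y|^2$, learns $\sigma$. For a trained pair $(\tilde v,\tilde\sigma)$, the excess risk of the two regressions is
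$$
\mathcal E=\mathbb E\big[\,|\tilde v(Y)-v(Y)|^2+|\tilde\sigma(Y)-\sigma(Y)|^2\,\big].
$$

## 3 Local Moment Matching at a Fixed Radius

### 3.1 Previous Related Work

Under Gaussian noise the optimal denoiser gives the score of the smoothed density (Efron, 2011; Vincent, 2011). Alain and Bengio (2014) relate contractive auto-encoders and ball moments to the score in a small-scale limit. Bengio et al. (2013) allow general corruptions, but require the whole conditional distribution to be learned. Diaconis and Ylvisaker (1985) study when a linear posterior mean determines the prior in a location model.

Whether a non-Gaussian local mean determines the distribution has become a central question for drifting models (Deng et al., 2026; Lai et al., 2026), whose training field is $v_p-v_q$. The strongest result we know is that of Lee and Chun (2026), who answer yes for Gaussian and Matérn windows. Franz et al. (2026) and Esteban-Casadevall et al. (2026) obtain identifiability by modifying the field. These results do not decide the question for the local mean of a bounded window.

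Several of our tools are classical. That $W$ is the gradient of a second kernel estimate is the "shadow kernel" identity of Fukunaga and Hostetler (1975) and Cheng (1995). The local variance supplies the normalization missing from that identity. Inverting a pair of convolutions by a Bézout identity is standard in work on the Pompeiu problem (Berenstein et al., 1990), where the data are unnormalized integrals. The main theorem borrows an idea from neutral delay equations: their essential spectrum is governed by the difference part of the equation (Hale and Verduyn Lunel, 1993).

### 3.2 Recovering the Distribution From Two Local Moments

In Sections 3.2 and 3.3 the window is $k_s$.

**Theorem 1.** *There are a distribution $\Phi$ and a vector-valued distribution $\Psi$, supported in the closed unit ball and depending only on $d$ and $s$, such that every probability measure $p$ satisfies*
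$$
\nabla\log(\sigma Z)=2(s+1)\,\frac{v}{\sigma}\quad\text{a.e. on }D_p, \tag{1}
$$
$$
p=\Phi*Z+\textstyle\sum_i\Psi_i*(v_iZ). \tag{2}
$$
*Consequently:*

*(i) If $p$ and $q$ have the same $v$ and $\operatorname{tr}C$ a.e. on a connected open set $N\subset D_p\cap D_q$, then $q=cp$ on $\{x:\bar B(x,1)\subset N\}$ for some $c>0$.*

*(ii) If $D_p=D_q$, then $p$ and $q$ have the same $v$ and $\operatorname{tr}C$ a.e. if and only if $q$ is a positive multiple of $p$ on each connected component of $D_p$. When $D_p$ is connected, this means $p=q$.*

**Proof.** Put $U=\sigma Z=k_{s+1}*p$. The kernel $k_{s+1}$ is Lipschitz, with gradient $-2(s+1)z\,k_s(z)$. So $U$ is Lipschitz and $\nabla U=2(s+1)W=2(s+1)vZ$. Dividing by $U$ gives (1). Identity (2) holds for all finite measures, with $vZ$ read as $W$, and is proved in Appendix A.

For (i), equation (1) gives $U_q=cU_p$ on $N$. Hence $Z_q=cZ_p$ and $W_q=cW_p$ a.e. on $N$. Now use (2) and the supports of $\Phi$ and $\Psi$.

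For (ii), let $D$ be a component of $D_p$. A unit ball centred in $\operatorname{supp}p$ lies in a single component. The restriction $p|_D$ therefore has $Z_{p|_D}=Z_p1_D$ and $W_{p|_D}=W_p1_D$, and the same holds for $q$. This proves the "if" part. For the converse, $Z_q=cZ_p$ and $W_q=cW_p$ a.e. on $D$ as in (i), and (2) gives $q|_D=c\,p|_D$. ∎

No density or smoothness is assumed, so the theorem covers data on manifolds.

**Imperfect Learners**

Let $N=B(x_0,R+1)$, and suppose that $U\ge\eta>0$ on $N$. Since $Z\le1$, we have $\sigma\ge\eta$ on $N$. We may thus assume that the learned functions satisfy $|\tilde v|\le1$ and $\eta\le\tilde\sigma\le1$ there. They need not be the moments of any distribution.

Let $\tilde g\in H^1(N)$ be the mean-zero minimizer of $\|\nabla \tilde g-2(s+1)\tilde v/\tilde\sigma\|_{L^2(N)}$, and truncate it to $[\log\eta,-\log\eta]$. Define
$$
\tilde Z=1_N\,e^{\tilde g}/\tilde\sigma,\qquad \tilde p=\Phi*\tilde Z+\textstyle\sum_i\Psi_i*(\tilde v_i\tilde Z).
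$$

**Theorem 2.** *Let $\tau>a+1$. There are $c\in[1,1/\eta]$ and $K=K(d,s,R,\eta,\tau)$ such that*
$$
|\langle\tilde p-cp,\psi\rangle|\le K\sqrt{\mathcal E}\,\|\psi\|_{H^\tau}\qquad\text{for all }\psi\in C_c^\infty(B(x_0,R)).
$$

**Proof.** Choose $c$ so that $g=\log(cU)$ has mean zero on $N$. Then $c\in[1,1/\eta]$ and $|g|\le-\log\eta$.

The density of $Y$ is proportional to $Z$, and $Z\ge\eta$ on $N$. So $\tilde v-v$ and $\tilde\sigma-\sigma$ are $O(\sqrt{\mathcal E})$ in $L^2(N)$. Orthogonal projection onto gradients is a contraction, so (1) and the Poincaré inequality give the same bound for $\tilde g-g$. Truncation preserves this bound.

All the functions involved are bounded, and $\sigma,\tilde\sigma\ge\eta$. Hence $\tilde Z-cZ$ and $\tilde v\tilde Z-cvZ$ are $O(\sqrt{\mathcal E})$ in $L^2(N)$. Finally, $\Phi*\psi$ and $\Psi*\psi$ are supported in $N$, and by (7) in Appendix A their $L^2$ norms are $O(\|\psi\|_{H^\tau})$. Apply (2). ∎

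No power of $\mathcal E$ gives such a bound for a Gaussian window. Multiplying a Gaussian density by $1+\frac12\cos\omega x_1$ changes its local moments by $O(e^{-c\omega^2})$, while the change in $H^{-\tau}$ is of order $\omega^{-\tau}$.

### 3.3 A Sampling Procedure With Large Steps

Suppose that $p$ has a continuous positive density. Integrating (1) along segments gives $Z$ up to a constant factor, and (2) then gives $p$ up to the same factor. The ratio $p(x')/p(x)$ is therefore determined by the local moments near the segment $[x,x']$ and near the unit balls around its ends.

Take the Gaussian move of Bengio et al. (2012),
$$x'\sim\mathcal N\big(x+\alpha v(x),\,\alpha'C(x)\big),$$
with any $\alpha,\alpha'>0$, and accept it by the Metropolis–Hastings rule with this ratio. The proposal density is positive and continuous, so the chain converges in total variation from every starting point (Tierney, 1994). It uses only local moments, and its limit is $p$ itself.

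### 3.4 The Local Mean Alone Does Not Suffice

We now allow any regular window.

**Theorem 3.** *Let $k$ be a regular window on $\mathbb R^d$, $d\ge1$, and let $\beta>0$. There are a smooth positive radial probability density $p\asymp e^{-\beta|x|}$ and an infinite-dimensional vector space $\mathcal H$ of smooth functions with the following properties. Each $h\in\mathcal H$ has $\int h=0$ and $h/p$ bounded. Whenever $\sup|h/p|<1$, the probability density $p+h$ satisfies*
$$
v_{p+h}(y)=v_p(y)\qquad\text{for every }y\in\mathbb R^d .
$$
*On any prescribed ball, $p$ can be taken proportional to any smooth positive radial function that is constant on $B(0,3)$. Every nonzero $h\in\mathcal H$ is nonzero somewhere in the unit ball.*

Thus neither the mean-shift map nor the optimal denoiser identifies the data, and the drifting field has equilibria other than the data. Truncating Gaussian noise at any radius, however large, destroys the identifiability given by Tweedie's formula.

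The condition on $h$ is the linear equation
$$
W_h-v_pZ_h=0. \tag{3}
$$
We need solutions that are dominated by $p$. A rapid oscillation of $h$ is seen mainly by the two edges of the window. It is therefore passed on from radius $r-1$ to radius $r+1$, with its amplitude multiplied by about $(1+v)/(1-v)$. This factor responds only weakly to a steep rise of $p$, because $v$ saturates at $1$. By alternating steep rises with long descents, we can make oscillations decay faster than $p$. The proof then shows that all other effects cost only finitely many linear conditions.

**Reduction to One Variable**

For a radial function write $h(x)=h(|x|)$, and let $e$ be a unit vector. Appendix B shows that, for $r\ge2$,
$$
\begin{aligned}
Z_h(re)&=\int_{-1}^1(1-t^2)^aB_0(1/r,t)\,h(r+t)\,dt,\\
W_h(re)&=e\int_{-1}^1(1-t^2)^aB_1(1/r,t)\,h(r+t)\,dt .
\end{aligned}\tag{4}
$$
Here $B_0>0$ and $B_1$ are smooth on $[0,\frac12]\times[-1,1]$, with
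$$
B_1(\eta,\pm1)=\pm B_0(\eta,\pm1),\qquad B_1(0,t)=tB_0(0,t).
$$
The function $\kappa(t)=(1-t^2)^aB_0(0,t)$ is the one-dimensional marginal of $k$, and is even.

Call a real function $b$ on $\mathbb R\times[-1,1]$ **admissible** if it is smooth, it and all its derivatives are bounded, and $\inf_rb(r,1)>0$. Put
$$
H_bh(r)=\int_{-1}^1(1-t^2)^a\,b(r,t)\,h(r+t)\,dt .
$$
The analytic core of the proof is the following statement, proved in Appendix C.

**Proposition 4.** *Let $b$ and $b_\infty$ be admissible, with $b-b_\infty\to0$ together with all derivatives as $r\to+\infty$, uniformly in $t$. Suppose that $b_\infty$ has an irrational period $T$ in $r$, that $b_\infty(r,-1)$ never vanishes, and that*
$$
\gamma:=\frac1{2T}\int_0^T\log\left|\frac{b_\infty(r,1)}{b_\infty(r,-1)}\right|dr>\beta .
$$
*For each smooth $g$ supported in $[0,3]$ there is a unique smooth $h$ supported in $[1,\infty)$ with $H_bh=g$. For some $\beta'>\beta$, the $g$ for which $h(r)=O(e^{-\beta'r})$ form a subspace of finite codimension.*

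**Choice of the Density**

Let
$$M(\lambda)=\frac{\int t\,\kappa(t)e^{\lambda t}dt}{\int\kappa(t)e^{\lambda t}dt}.$$
This function is odd. Since $\kappa(t)\asymp(1-t)^a$ near $t=1$, we have $1-M(\lambda)\asymp1/\lambda$ as $\lambda\to+\infty$. So $\operatorname{artanh}M(\lambda)$ tends to infinity, but only as $O(\log\lambda)$.

Choose $\lambda_->\beta$ with $\operatorname{artanh}M(\lambda_-)>\beta$. For $\lambda_+>0$ put $\theta=(\lambda_--\beta)/(\lambda_-+\lambda_+)$, so that
$$\theta\lambda_+-(1-\theta)\lambda_-=-\beta .$$
As $\lambda_+\to\infty$, both $\theta$ and $\theta\operatorname{artanh}M(\lambda_+)$ tend to zero. We can therefore fix $\lambda_+$ with
$$
(1-\theta)\operatorname{artanh}M(\lambda_-)-\theta\operatorname{artanh}M(\lambda_+)>\beta. \tag{5}
$$

Take a continuous function whose slope is alternately $\lambda_+$ for a length $\theta T$ and $-\lambda_-$ for a length $(1-\theta)T$. Let $\varphi$ be its convolution with a fixed even mollifier supported in $[-1,1]$. Then $\varphi(r)+\beta r$ is $T$-periodic, and so is
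$$
V(r)=\frac{\int t\,\kappa(t)e^{\varphi(r+t)}dt}{\int\kappa(t)e^{\varphi(r+t)}dt}.
$$
At distance at least $2$ from the corners, $V$ equals $M(\lambda_+)$ or $-M(\lambda_-)$. Near the corners it stays in a compact subset of $(-1,1)$ that does not depend on $T$, once $T$ is large. By (5) we can fix a large irrational $T$ with
$$
-\frac1T\int_0^T\operatorname{artanh}V(r)\,dr>\beta. \tag{6}
$$

Let $p$ be any smooth positive radial probability density that is constant on $B(0,3)$ and proportional to $e^{\varphi(|x|)}$ for large $|x|$. Then $p\asymp e^{-\beta|x|}$. Write $v_p(re)=v(r)e$. We have $|v|<1$, and (4) shows that $v-V\to0$ with all derivatives. Define
$$
b(r,t)=B_1(1/r,t)-v(r)B_0(1/r,t)\quad(r\ge2),\qquad b_\infty(r,t)=(t-V(r))B_0(0,t).
$$
Since $b(r,1)=(1-v(r))B_0(1/r,1)$ is bounded below, $b$ extends to an admissible function on all of $\mathbb R\times[-1,1]$. For radial $h$ and $|y|=r\ge2$, equation (3) reads $H_bh(r)=0$. Also
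$$\left|\frac{b_\infty(r,1)}{b_\infty(r,-1)}\right|=\frac{1-V}{1+V}=e^{-2\operatorname{artanh}V},$$
so (6) is exactly the hypothesis $\gamma>\beta$ of Proposition 4.

**Proof of Theorem 3**

By the endpoint expansion (8) of Appendix C,
$$\int t\,\kappa(t)\sin(\omega t)\,dt=c\,\omega^{-a-1}\Big(\sin\big(\omega-\tfrac{\pi(a+1)}2\big)+O(1/\omega)\Big),\qquad c>0.$$
So this integral has infinitely many positive zeros $\omega$. For such an $\omega$ and any unit vector $e$, symmetry gives $\int zk(z)e^{i\omega e\cdot z}dz=0$. The radial function
$$u_\omega(x)=\int_{S^{d-1}}\cos(\omega\, e\cdot x)\,de$$
therefore has $W_{u_\omega}=0$. These functions are analytic eigenfunctions of the Laplacian with distinct eigenvalues, so they are linearly independent on the unit ball. Let $\mathcal U$ be their span.

Given $u\in\mathcal U$, let $u_0$ be its product with a fixed smooth radial cutoff that equals $1$ on $B(0,3)$ and vanishes outside $B(0,4)$. Consider the residual
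$$
g(r)=e\cdot(W_{u_0}-v_pZ_{u_0})(re).
$$
It is smooth and vanishes for $r\ge5$. It also vanishes for $r\le2$, since there $v_p=0$ and $W_{u_0}=W_u=0$.

Apply Proposition 4, translated by $2$. It gives a smooth $h_1$ supported in $[3,\infty)$ with $H_bh_1=g$. Put
$$h(x)=u_0(x)-h_1(|x|).$$
Then $h$ solves (3) for $|y|\ge2$ by construction. It solves (3) for $|y|\le2$ because those windows do not meet the support of $h_1$.

The map $u\mapsto h$ is linear, and $h=u$ on $B(0,3)$. By Proposition 4, we have $h=O(e^{-\beta'|x|})$ for all $u$ in a subspace of finite codimension in $\mathcal U$. One further linear condition gives $\int h=0$. The resulting space $\mathcal H$ is infinite-dimensional, and $h/p$ is bounded because $\beta'>\beta$. Since $p$ and $h$ both solve (3), we get $W_{p+h}=v_pZ_{p+h}$. ∎

## 4 Validation on Explicit Examples

**Almost Singular Distributions With the Same Denoiser**

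The mechanism can be checked by hand on a lattice. Take $d=1$ and the flat window of radius $3/2$. For $y\notin\mathbb Z+\frac12$, the window contains exactly three integers.

Let $p_n>0$ be weights on $\mathbb Z$, and let $f$ be a nonnegative sequence. Put $\rho_n=p_{n+1}/p_n$ and $g_n=f_{n+1}-f_n$. The weights $fp$ and $p$ have the same mean on $\{n-1,n,n+1\}$ when $f$ is uncorrelated with position there. This says that
$$
g_n=-\frac{2+1/\rho_n}{2+\rho_{n-1}}\,g_{n-1}.
$$

Take $p$ and $f$ even. For $|n|\le N$, let $p$ be constant and let $f$ alternate between $0$ and $1$. For $n\ge N$, let the ratios $\rho_n$ repeat the following pattern: one rise by $A=2^{m-1}$, then $m$ falls by $\frac12$. Extend $f$ by the recursion. Since $p$ halves in each period, it is summable.

The first increment is $|g_N|=(2+1/A)/3$, so $f_{N+1}$ is close to $\frac13$ or $\frac23$. The step after each rise multiplies $|g|$ by $4/(2+A)$, and every other step multiplies it by at most $8/5$. A whole period thus multiplies $|g|$ by at most $8(4/5)^m$, and $\sum_{n>N}|g_n|=O((4/5)^m)$.

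For large $m$ it follows that $0<f_n<1$ whenever $|n|>N$. After normalization, $fp$ and $(1-f)p$ have the same optimal denoiser almost everywhere. *Their total variation distance tends to $1$ as $N\to\infty$.* Taking products gives the same conclusion for noise uniform on a cube in any dimension.

**On the Line, Both Tails Are Needed**

Take $d=1$ and $k=k_0$. Suppose that $D_p=D_q$ is an interval bounded below and that $v_p=v_q=v$. We show that $p=q$.

For a measure $h$ put $G_h(x)=\int(x-x')_+h(dx')$. If $h$ solves (3) and vanishes on $(-\infty,x_0)$, then
$$G_h(x)=(1-v(x-1))\,G_h'(x)\qquad\text{for a.e. }x\in(x_0,x_0+2)\text{ with }x-1\in D_p .$$
Let $x_0$ be the common left end of the supports. On $(x_0,x_0+2)$ the positive functions $G_p$ and $G_q$ have the same logarithmic derivative. So $h=q-cp$ vanishes on $(-\infty,x_0+2)$ for some $c>0$.

If $h\ne0$, let $x_1$ be the left end of its support. Then $x_1-1\in D_p$. Near that point, $1-v\ge\sigma/2\ge U/2$ is bounded below. Grönwall's inequality gives $G_h=0$ near $x_1$, a contradiction. Hence $q=cp$, and $c=1$.

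## 5 Conclusion

At a fixed radius, the two moments chosen by Bengio et al. (2012) are the right ones. Together they determine the distribution locally and stably, and they support an exact sampler. The mean alone does not determine it, for any regular bounded window. A denoising auto-encoder with ball noise thus needs one more scalar output before it specifies a density.

Several questions remain. We do not know whether the local mean determines compactly supported data when $d\ge2$. Theorem 3 gives no lower bound on the total variation distance between its smooth densities. It also does not cover windows with interior kinks, or windows vanishing to infinite order at the edge. Finally, the inversion (2) has order growing with $d$, and we make no claim that the sampler is efficient in high dimension.

## References

Alain, G. and Bengio, Y. (2014). What regularized auto-encoders learn from the data-generating distribution. *JMLR*, 15.

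Bengio, Y., Alain, G., and Rifai, S. (2012). Implicit density estimation by local moment matching to sample from auto-encoders. arXiv:1207.0057.

Bengio, Y., Yao, L., Alain, G., and Vincent, P. (2013). Generalized denoising auto-encoders as generative models. *NIPS*.

Berenstein, C. A., Gay, R., and Yger, A. (1990). Inversion of the local Pompeiu transform. *J. Analyse Math.*, 54.

Calderón, A. P. and Vaillancourt, R. (1972). A class of bounded pseudo-differential operators. *PNAS*, 69.

Cheng, Y. (1995). Mean shift, mode seeking, and clustering. *IEEE Trans. PAMI*, 17.

Deng, M., Li, H., Li, T., Du, Y., and He, K. (2026). Generative modeling via drifting. arXiv:2602.04770.

Diaconis, P. and Ylvisaker, D. (1985). Quantifying prior opinion. *Bayesian Statistics 2*.

Efron, B. (2011). Tweedie's formula and selection bias. *JASA*, 106.

Erdélyi, A. (1956). *Asymptotic Expansions*. Dover.

Esteban-Casadevall, M. et al. (2026). Kernel-gradient drifting models. arXiv:2605.10727.

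Franz, L. T. et al. (2026). Drifting fields are not conservative. arXiv:2604.06333.

Fukunaga, K. and Hostetler, L. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inf. Theory*, 21.

Hale, J. K. and Verduyn Lunel, S. M. (1993). *Introduction to Functional Differential Equations*. Springer.

Kumano-go, H. (1981). *Pseudo-Differential Operators*. MIT Press.

Lai, C.-H. et al. (2026). A unified view of score-based and drifting models. arXiv:2603.07514.

Lee, H. G. and Chun, H. (2026). Identifiability and stability of generative drifting in the companion-elliptic kernel family. arXiv:2604.24196.

Olver, F. W. J. et al., eds. (2010). *NIST Handbook of Mathematical Functions*. Cambridge University Press.

Tierney, L. (1994). Markov chains for exploring posterior distributions. *Ann. Statist.*, 22.

Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Computation*, 23.

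Vincent, P., Larochelle, H., Bengio, Y., and Manzagol, P.-A. (2008). Extracting and composing robust features with denoising autoencoders. *ICML*.

## A Derivation of the inversion formula

Put $\nu=s+d/2$ and $c_s=(2\pi)^{d/2}2^s\Gamma(s+1)$. Then $\hat k_s(\xi)=c_s|\xi|^{-\nu}J_\nu(|\xi|)$. Since $2(s+1)W=\nabla(k_{s+1}*p)$,
$$
\hat Z=c_s|\xi|^{-\nu}J_\nu(|\xi|)\,\hat p,\qquad \hat W=i\xi\,c_s|\xi|^{-\nu-1}J_{\nu+1}(|\xi|)\,\hat p .
$$
For $\mu\in\{\nu,\nu+1\}$ define
$$
N_\mu(z)=\begin{cases}Y_\mu(z)-\cot(\nu\pi)J_\mu(z),&\nu\notin\mathbb Z,\\[2pt] Y_\mu(z)-\frac2\pi\log(z/2)\,J_\mu(z),&\nu\in\mathbb Z.\end{cases}
$$
We use three facts about Bessel functions (Olver et al., 2010, §§10.2, 10.5, 10.8, 10.17).

- The series expansions show that $n_\mu(z)=z^\mu N_\mu(z)$ is even and entire.
- The Wronskian of $J_\nu$ and $Y_\nu$ gives $J_{\nu+1}N_\nu-J_\nu N_{\nu+1}=2/(\pi z)$, because the subtracted terms cancel.
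- Hankel's expansions in $\operatorname{Re}z\ge0$, together with evenness, give $|n_\mu(z)|\le K(1+|z|)^{\mu-1/2}\log(2+|z|)\,e^{|\operatorname{Im}z|}$.

Define
$$
\hat\Phi(\xi)=-\frac{\pi}{2c_s}\,n_{\nu+1}(|\xi|),\qquad \hat\Psi(\xi)=-\frac{\pi}{2c_s}\,i\xi\,n_\nu(|\xi|).
$$
The Wronskian identity gives $\hat\Phi\hat Z+\hat\Psi\cdot\hat W=\hat p$, which is (2).

Both symbols extend to entire functions of $\xi\in\mathbb C^d$, and $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le|\operatorname{Im}\xi|$. By the Paley–Wiener–Schwartz theorem, $\Phi$ and $\Psi$ are supported in the closed unit ball. Since $\nu+\frac12=a+1$, for real $\xi$ we have
$$
|\hat\Phi(\xi)|+|\hat\Psi(\xi)|\le K(1+|\xi|)^{a+1}\log(2+|\xi|). \tag{7}
$$

## B Derivation of the radial equation

For $d=1$, take $B_j(\eta,t)=t^jw(t^2)$.

For $d\ge2$, let $y=re$ and $\eta=1/r\le\frac12$. Let $x$ have norm $r+t$ and make an angle $\phi$ with $e$. Then $|x-y|^2=t^2+2r(r+t)(1-\cos\phi)$. Parametrize the window by $t\in(-1,1)$ and $u\in[0,1)$ through
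$$
1-\cos\phi=\Omega:=\frac{\eta^2(1-t^2)u}{2(1+\eta t)}\le\frac14 .
$$
This gives
$$1-|x-y|^2=(1-t^2)(1-u),\qquad e\cdot(x-y)=t-\tfrac12\eta(1-t^2)u.$$
After integration over the remaining angles, the volume element is
$$|S^{d-2}|\,(r+t)^{d-1}\big(\Omega(2-\Omega)\big)^{(d-3)/2}\,d\Omega\,dt .$$
Substitution yields (4), with
$$
B_j=\frac{|S^{d-2}|}2(1+\eta t)^{\frac{d-1}2}\int_0^1\Big(t-\tfrac12\eta(1-t^2)u\Big)^j\Big(u\big(1-\tfrac\Omega2\big)\Big)^{\frac{d-3}2}(1-u)^s\,w\big(t^2+(1-t^2)u\big)\,du .
$$
The vector $W_h(re)$ is parallel to $e$ by symmetry. Smoothness, positivity and the identities at $t=\pm1$ and $\eta=0$ can be read from the formula. At $\eta=0$ it is the integral of $k$ over the hyperplane $e\cdot z=t$, divided by $(1-t^2)^a$.

## C Detailed proof of Proposition 4

We use complex scalars and write $\langle\xi\rangle=(1+\xi^2)^{1/2}$. All kernels are real, so real sources give real solutions.

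**Two Standard Estimates**

Let $\alpha\ge0$, let $c$ be smooth on $[-1,1]$, and put $A_\alpha=2^\alpha\Gamma(\alpha+1)$. For real $|\xi|\ge1$ and for $\operatorname{Re}z\ge1$,
$$
\int_{-1}^1(1-t^2)^\alpha c(t)e^{i\xi t}dt=A_\alpha\left[\frac{c(1)e^{i\xi}}{(i\xi)^{\alpha+1}}+\frac{c(-1)e^{-i\xi}}{(-i\xi)^{\alpha+1}}\right]+O(|\xi|^{-\alpha-2}), \tag{8}
$$
$$
\int_{-1}^1(1-t^2)^\alpha c(t)e^{zt}dt=A_\alpha\,\frac{e^z}{z^{\alpha+1}}\Big[c(1)+O\big(1/\operatorname{Re}z\big)\Big]. \tag{9}
$$
The constants depend on finitely many derivatives of $c$. Formula (8) is the usual endpoint expansion (Erdélyi, 1956, §2.8).

For (9), split the integrand smoothly into pieces supported in $[-\frac12,1]$ and $[-1,0]$. From the first, subtract $2^\alpha c(1)(1-t)^\alpha e^{zt}$ on $(-\infty,1)$, whose integral is the main term. In each remaining integral, cut off at distance $1/|z|$ from the singular endpoint and integrate the rest by parts repeatedly. The two errors are $O(|e^z||z|^{-\alpha-2})$ and $O(|z|^{-\alpha-1})$.

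We also use the Sobolev form of the theorem of Calderón and Vaillancourt (1972); see Kumano-go (1981). Suppose that $|\partial_r^i\partial_\xi^jS(r,\xi)|\le K_{ij}\langle\xi\rangle^{-\mu}$ for all $i,j$. Then the operator with symbol $S$ maps $H^m$ to $H^{m+\mu}$ for every real $m$. Its norm is at most a constant times the largest of finitely many $K_{ij}$.

Together with (8), this has the following consequence. If $c(r,t)$ is smooth with all derivatives bounded, then
$$
h\mapsto\int_{-1}^1(1-t^2)^\alpha c(r,t)h(r+t)\,dt\quad\text{is bounded from }H^m\text{ to }H^{m+\alpha+1}, \tag{10}
$$
with norm controlled by finitely many derivatives of $c$.

**Solving Forward**

**Lemma 5.** *Let $b$ be admissible and $m\ge0$. For large $\Lambda$, the operator $H_b$ is an isomorphism from $e^{\Lambda r}H^m$ onto $e^{\Lambda r}H^{m+a+1}$. If $g$ vanishes on $(-\infty,r_0)$, then $H_b^{-1}g$ vanishes on $(-\infty,r_0+1)$. The threshold for $\Lambda$ and the norms depend only on $m$, $a$, $\inf b(r,1)$ and bounds on finitely many derivatives of $b$.*

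**Proof.** Let
$$Eh(r)=2^a\int_{-\infty}^1(1-t)^ah(r+t)\,dt.$$
On the weighted spaces this is the multiplier $A_ae^zz^{-a-1}$, with $z=\Lambda+i\xi$, so it is an isomorphism between them. Its inverse is composed of derivatives, a fractional integral from $-\infty$, and a translation by $1$ to the right. So $E^{-1}$ moves the left end of a support to the right by at least $1$. The operator $H_b$ moves it to the left by at most $1$.

Write $H_bE^{-1}=b(\cdot,1)+Q$. By (9), the symbol of $Q$ and each of its $r$-derivatives is $O(1/\Lambda)$. The symbol is holomorphic in $z$, so Cauchy's estimates give the same bound for its $\xi$-derivatives. Hence $\|Q\|=O(1/\Lambda)$ on $e^{\Lambda r}H^{m+a+1}$.

For large $\Lambda$, a Neumann series inverts $b(\cdot,1)+Q$. No term of the series moves the left end of a support to the left. Thus $H_b^{-1}=E^{-1}(b(\cdot,1)+Q)^{-1}$ has the stated properties. ∎

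Solutions are unique among all $h\in L^2_{\rm loc}$ that vanish on a left half-line. Indeed, suppose $H_bh=0$, and cut $h$ off smoothly to the right of $R$. The image of the result under $H_b$ vanishes on $(-\infty,R-1)$, so the lemma gives $h=0$ on $(-\infty,R)$. Here $R$ is arbitrary.

In particular, for compactly supported $g$ the solution does not depend on $m$ or $\Lambda$, and it is smooth when $g$ is. This proves the first assertion of Proposition 4.

**Transfer Operators**

Let $\mathcal G$ be the Hilbert space of $g\in H^{a+2}(\mathbb R)$ supported in $[0,3]$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $L\ge4$ be a multiple of $T$. For $g\in\mathcal G$ and $h=H_b^{-1}g$, define
$$
P_bg=\big[H_b\big(\chi(\cdot-L)h\big)\big](\cdot+L).
$$
Since $H_bh=0$ on $(3,\infty)$, this function is supported in $[0,3]$. Inserting fixed cutoffs and using (10) gives
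$$
\|P_bg\|_{\mathcal G}\le K\|h\|_{H^1(L,L+6)}, \tag{11}
$$
with $K$ independent of $L$. By Lemma 5, $P_b$ is a bounded operator on $\mathcal G$.

Put $P=P_{b_\infty}$ and $P_n=P_{b(\cdot+nL,\cdot)}$. Then $P_n\to P$ in norm. To see this, note that $P_n$ depends only on its kernel for $r\ge0$. So we may replace that kernel by the admissible kernel
$$b_\infty+\chi(r+3)\big(b(\cdot+nL,\cdot)-b_\infty\big),$$
which tends to $b_\infty$ uniformly with all derivatives. By (10) and Lemma 5, the corresponding operators and their inverses converge in norm.

Let $g_n=P_{n-1}\cdots P_0g$. By uniqueness, $(\chi(\cdot-nL)h)(\cdot+nL)$ is the solution with source $g_n$ for the kernel $b(\cdot+nL,\cdot)$, for each $n\ge1$. Lemma 5 applies uniformly to these kernels. With the embedding $H^1\subset L^\infty$, it gives
$$
\sup_{[nL+2,\,(n+1)L+2]}|h|\le K_L\|g_n\|_{\mathcal G}. \tag{12}
$$

**Decay at High Frequency**

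**Lemma 6.** *Fix $\gamma'\in(\beta,\gamma)$. The distance from $P$ to the compact operators is at most $Ke^{-\gamma'L}$, with $K$ independent of $L$.*

**Proof.** On a Hilbert space it suffices to bound $\limsup\|Pf_j\|$ for sequences $f_j$ in the unit ball that tend weakly to $0$. Put $h_j=H_{b_\infty}^{-1}f_j$. This sequence is bounded and weakly null in $H^1_{\rm loc}$, so it tends to $0$ in $L^2_{\rm loc}$.

Pass to a subsequence along which $\|Pf_j\|$ tends to its upper limit and $|h_j'|^2dr$ converges vaguely to a measure $\mu$. By Lemma 5, $\mu([2,4])\le K$, independently of $L$.

Let $\psi\in C_c^\infty((3,\infty))$ be real, and put $\psi_\pm(\rho)=\psi(\rho\mp1)\,b_\infty(\rho\mp1,\pm1)$. Comparing values at $t=\pm1$, we can write
$$
\psi(r)b_\infty(r,t)=\tfrac{1+t}2\,\psi_+(r+t)+\tfrac{1-t}2\,\psi_-(r+t)+(1-t^2)\,c(r,t),
$$
with $c$ smooth and compactly supported in $r$. The equation $\psi H_{b_\infty}h_j=0$ becomes
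$$
E_+(\psi_+h_j)+E_-(\psi_-h_j)+Rh_j=0 .
$$
Here $E_\pm$ are the Fourier multipliers $\frac12\int(1-t^2)^a(1\pm t)e^{i\xi t}dt$. The operator $R$ has the form (10) with $\alpha=a+1$, so it maps $L^2$ to $H^{a+2}$. It sees $h_j$ only on a compact set, so $Rh_j\to0$ in $H^{a+2}$.

By (8), both multipliers have modulus asymptotic to $A_a|\xi|^{-a-1}$. The functions $\psi_\pm h_j$ are bounded in $H^1$ and tend to $0$ in $L^2$, so bounded frequencies contribute nothing in the limit. Therefore
$$
\|E_\pm(\psi_\pm h_j)\|_{H^{a+2}}^2\to A_a^2\int\psi_\pm^2\,d\mu .
$$
It follows that $\int\psi_+^2d\mu=\int\psi_-^2d\mu$ for every $\psi$. By polarization, this is the following identity of measures on $r>3$:
$$
\mu(dr+1)=\left|\frac{b_\infty(r,-1)}{b_\infty(r,1)}\right|^2\mu(dr-1).
$$

Since $T$ is irrational, Weyl's theorem shows that averages of a continuous $T$-periodic function along $r,r+2,r+4,\dots$ converge to its mean, uniformly in $r$. Iterating the identity therefore gives
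$$\mu\big((2n+2,2n+4]\big)\le Ke^{-4\gamma'n}.$$
Hence $\mu([L,L+6])\le Ke^{-2\gamma'L}$, and (11) finishes the proof. ∎

**Only Finitely Many Conditions Remain**

Fix $L$ so large that the bound $Ke^{-\gamma'L}$ of Lemma 6 is below $e^{-\beta L}$. By the analytic Fredholm theorem, the spectrum of $P$ outside the closed disc of radius $Ke^{-\gamma'L}$ consists of isolated eigenvalues of finite multiplicity.

Choose $\vartheta\in(Ke^{-\gamma'L},e^{-\beta L})$ so that the circle of radius $\vartheta$ misses the spectrum. Let $\Pi_s$ and $\Pi_u$ be the spectral projections for the inside and the outside of this circle. Then $\Pi_u$ has finite rank, and $P$ is invertible on its range.

We follow Perron's method. For $f\in\Pi_s\mathcal G$, consider the following equations for $n\ge n_0$:
$$
g_n=P^{n-n_0}f+\sum_{n_0\le i<n}P^{n-1-i}\Pi_s(P_i-P)g_i-\sum_{i\ge n}P^{n-1-i}\Pi_u(P_i-P)g_i .
$$
The quantities $\vartheta^{-j}\|P^j\Pi_s\|$ and $\vartheta^{j}\|P^{-j}\Pi_u\|$ decay geometrically, and $\|P_i-P\|\to0$. So for large $n_0$, the right side is a contraction on sequences with norm $\sup_n\vartheta^{-n}\|g_n\|$. Its fixed point satisfies $g_{n+1}=P_ng_n$ and $\Pi_sg_{n_0}=f$.

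The states at time $n_0$ whose orbits are $O(\vartheta^n)$ thus form a subspace that, together with $\Pi_u\mathcal G$, spans $\mathcal G$. This subspace has finite codimension. So does its preimage under $P_{n_0-1}\cdots P_0$, and so does the intersection of that preimage with the real smooth sources, within the space of such sources.

For these sources, (12) gives $h(r)=O(e^{-\beta'r})$ with $\beta'=-L^{-1}\log\vartheta>\beta$. This proves Proposition 4. ∎
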